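\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\jump}[1]{[\hspace{-2pt}[#1]\hspace{-2pt}]}
\newcommand{\DG}[1]{\|#1\|_{\mathrm{DG}}}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Eh}{\mathcal E_h}
\newcommand{\Rm}{\mathcal R^m}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Penalty-free RDA method]{Jump Estimates and a Penalty-Free Nonsymmetric Discontinuous Galerkin Method for Reconstructed Discontinuous Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask whether the reconstructed discontinuous space of Li, Liu and Yang, which has one unknown per element, needs a jump penalty. The setting is a quasi-uniform mesh of a convex polygon or polyhedron, with stable element patches of bounded size. Suppose that the patches are mutual, that is, $K'$ is in the patch of $K$ exactly when $K$ is in the patch of $K'$. We prove that for every degree $m\ge3$ the broken gradient controls all interior jumps, uniformly in the mesh size, although no continuity is imposed. In this class of patches the estimate can fail for $m=1$ and $m=2$, and for every $m$ if the constraint at the barycenter is removed from the least squares problem. For the original patches, which need not be mutual, the estimate holds above a degree that is independent of the mesh size and the patch size. For large degrees the broken strain and the broken derivatives of any fixed order also control the jumps. Under either hypothesis, the nonsymmetric scheme with no penalty is uniformly stable, converges optimally in the energy norm, and is uniformly preconditioned by the piecewise constant matrix.

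\noindent\textbf{keywords}: discontinuous Galerkin method; reconstructed discontinuous approximation; penalty-free method; discrete Poincar\'e and Korn inequalities; preconditioning.
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) spaces contain the piecewise constants, on which the broken gradient $\nabla_h$ vanishes. The Poincar\'e and Korn inequalities for these spaces therefore include jump terms \cite{Arnold,BrennerP,BrennerK}, and most DG schemes penalize the jumps \cite{ABCM}. Nonconforming elements avoid such terms by imposing weak continuity, and even then Korn's inequality may fail \cite{Falk}. Some schemes do work without a penalty. The nonsymmetric method of Oden, Babu\v ska and Baumann \cite{OBB} was analyzed for degrees at least two in \cite{RWG,LN}, a symmetric method with liftings of higher degree is given in \cite{JNS}, and the penalty-free Nitsche method is treated in \cite{Burman}. These analyses use local spaces rich enough to prescribe fluxes on faces. Their stability estimates do not pass to subspaces.

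The reconstructed discontinuous approximation of \cite{LMSY} uses a very small subspace $U_h^m$ of the DG space. Each element carries one value, and its polynomial of degree $m$ is a least squares fit to the values on a surrounding patch. Li, Liu and Yang \cite{LLY} require the fit to be exact at the barycenter of the element; a weighted version of this fit appears in \cite{YH}. They deduce from the constraint that the reconstruction preserves the DG norm up to constants, and hence that the piecewise constant matrix is an optimal preconditioner. The approach has since been carried to interface problems and Darcy flow \cite{LLYZ,Darcy}. In all these works the jumps are controlled by a positive penalty.

It is natural to ask whether a function in so small a space can jump without having a gradient. We have not found this question in the literature. Experience with meshfree methods suggests that it can: energies built from a fitted or nonlocal gradient often have zero-energy modes \cite{DT}, and raising the order of the fit does not remove them \cite{BTB}. Those energies, however, use only the gradient at the center of the fit, whereas $\nabla_h$ sees the whole polynomial.

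In this paper, we prove the estimate
\begin{equation}\label{eq_main}
  \sum_{e\ \mathrm{interior}}h_e^{-1}\|\jump{w}\|_{L^2(e)}^2\le C\|\nabla_hw\|_{L^2(\Omega)}^2,\qquad\forall w\in U_h^m,
\end{equation}
with $C$ independent of $h$. The mesh is quasi-uniform, $\Omega$ is a convex polytope, and the patches are stable and of bounded size. We treat two cases.

In the first case the patches are mutual and $m\ge3$. Patches with a fixed number of layers are mutual, and any family becomes mutual after an enlargement that at most doubles its total size. If the patches also have a fixed minimum width and $h$ is small, the gradient in \eqref{eq_main} can be replaced by the strain of a vector field. Examples show that the degree three is sharp for mutual patches and that the constraint at the barycenter cannot be dropped.

In the second case the patches are comparable to balls, as those of \cite{LLY} are, and $m$ exceeds a threshold independent of the mesh size and the patch size. For each $k$ there is such a threshold above which the broken derivatives of order $k$ control the jumps of all lower derivatives.

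In both cases the estimates are pointwise, with exponential decay, so they hold in every $L^p$. They give Poincar\'e and Korn inequalities without jump terms. They also extend the energy error estimate and the preconditioner of \cite{LLY} to the nonsymmetric scheme with penalty zero.

The starting point is that the constrained fit can be tested with $|y-x_K|^2$, which turns its normal equations into a graph Laplace equation. Cubic test polynomials control the flux of this equation as well. The other tools are classical: Caccioppoli's cutoff argument, the bond energies of spring networks, averaging by a partition of unity, and Landau's polynomial kernel. The treatment of the boundary follows the idea of \cite{Burman}.

Section \ref{sec_pre} fixes the notation. The jump estimates are proved in Section \ref{sec_space} and applied to the elliptic problem in Section \ref{sec_ell}. Section \ref{sec_ex} contains the counterexamples, and Section \ref{sec_con} concludes the paper.

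\section{Preliminaries}\label{sec_pre}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope. Let $\Th$ be a conforming partition of $\Omega$ into convex polytopes, for instance simplices, with largest diameter $h$. We write $x_K$ for the barycenter of $K$ and $B(x,\rho)$ for a closed ball. The mesh is quasi-uniform: every $K$ contains $B(x_K,h/C_\sigma)$, and every face contains a $(d-1)$-dimensional ball of radius $h/C_\sigma$. The usual trace and inverse estimates then hold.

The set of faces is $\Eh=\Eh^I\cup\Eh^B$, split into interior and boundary faces, and $h_e=\diam e$. On an interior face, $\jump{w}=w^+n^++w^-n^-$ and $\{\cdot\}$ is the mean of the two traces. On a boundary face, $\jump{w}=wn$ and $\{\cdot\}$ is the trace. Jumps of vectors and tensors are taken componentwise. We set
\[
 J(w)^2:=\sum_{e\in\Eh^I}h_e^{-1}\|\jump{w}\|_{L^2(e)}^2,\qquad
 \DG{w}^2:=\|\nabla_hw\|_{L^2(\Omega)}^2+J(w)^2+\sum_{e\in\Eh^B}h_e^{-1}\|w\|_{L^2(e)}^2 .
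\]
The space $\PP_m$ consists of the polynomials of degree at most $m$. The strain is $\varepsilon(u)=\frac12(\nabla u+\nabla u^T)$, and its kernel consists of the rigid motions.

\emph{In all proofs we dilate the domain so that $h=1$}, and the dilated domain is still called $\Omega$. Let $X$ be the set of barycenters, $K_x$ the element with barycenter $x$, and $X(x,\rho):=X\cap B(x,\rho)$. We use the following elementary facts.
\begin{itemize}
\item[(G1)] Distinct points of $X$ are at least $2/C_\sigma$ apart, and $K_x\subset B(x,1)$. Hence $\#X(x,\rho)\le C\rho^d$ for $\rho\ge1$. There is a smooth partition of unity $\{\psi_x\}_{x\in X}$ on $\overline\Omega$ with $\operatorname{supp}\psi_x\subset B(x,2)$ and $|\nabla^i\psi_x|\le C_i$.
\item[(G2)] For $x\in\overline\Omega$, the set $\Omega\cap B(x,\rho)$ contains a ball of radius $c_\Omega\min(\rho,\diam\Omega)$, where $c_\Omega$ depends only on the shape of $\Omega$. To see this, shrink an inscribed ball of $\Omega$ towards $x$.
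\item[(G3)] For $x,y\in X$, one can pass from $K_x$ to $K_y$ by crossing at most $C|x-y|$ interior faces, through elements whose barycenters are within distance $2$ of the segment $[x,y]$. To see this, perturb the segment so that it avoids the faces of codimension two.
\end{itemize}
We also use the Poincar\'e and Korn inequalities on a bounded convex domain $\Omega'$. For $\D=\nabla$ or $\D=\varepsilon$,
\begin{equation}\label{eq_korn}
 \min_{r\in\ker\D}\|u-r\|_{L^2(\Omega')}\le C\diam(\Omega')\|\D u\|_{L^2(\Omega')},\qquad u\in H^1(\Omega'),
\end{equation}
where $C$ depends only on the ratio of the diameter of $\Omega'$ to its inradius; see \cite{KO} for $\D=\varepsilon$.

The following absorption lemma produces the exponential decay.

\begin{lemma}\label{le_abs}
Let $F,H:X\to[0,\infty)$ and $\rho>0$ satisfy $F(x)\le\frac12\max_{X(x,\rho)}F+\max_{X(x,\rho)}H$ for all $x\in X$. Then, with $\gamma=\rho^{-1}\log\frac32$,
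\[
 F(x)\le6\max_{y\in X}\mathrm e^{-\gamma|x-y|}H(y),\qquad\forall x\in X.
\]
\end{lemma}
\begin{proof}
Fix $x$. Let $\Phi$ and $\Psi$ be the maxima over $y$ of $\mathrm e^{-\gamma|x-y|}F(y)$ and $\mathrm e^{-\gamma|x-y|}H(y)$. The weight changes by a factor at most $\frac32$ over a distance $\rho$, so $\Phi\le\frac34\Phi+\frac32\Psi$. Thus $F(x)\le\Phi\le6\Psi$.
\end{proof}

\section{The Reconstructed Space and Its Jumps}\label{sec_space}

\subsection{The reconstruction}
Each element $K$ has a patch $S(K)\subset\Th$, whose set of barycenters is $I(K)$. We write $I(x)=I(K_x)$. The following assumption is in force throughout the paper.

\begin{assumption}\label{as_1}
There are constants $L\ge1$ and $\Lambda$, independent of $h$, such that for every $K$ the patch $S(K)$ contains $K$ and its face neighbors, $I(K)\subset B(x_K,Lh)$, and $\|q\|_{L^\infty(S(K))}\le\Lambda\max_{I(K)}|q|$ for all $q\in\PP_m$.
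\end{assumption}

This is the setting in which the estimates of \cite{LLY} are uniform in $h$. It holds for sufficiently wide patches \cite[Section 3]{LLY}. Unless stated otherwise, the positive constants $C,c,\gamma$ may depend on $m,L,\Lambda,C_\sigma,\Omega$ and the coefficient of the equation, but not on $h$.

Let $U_h^0$ be the space of piecewise constants. For $v\in U_h^0$ and $x\in X$, define
\begin{equation}\label{eq_ls}
 w_x:=\mathop{\arg\min}_{q\in\PP_m,\ q(x)=v(x)}\ \sum_{y\in I(x)}(q(y)-v(y))^2 .
\end{equation}
The function $w=\Rm v$ equals $w_x$ on $K_x$, and $U_h^m:=\Rm U_h^0$. We also write $w_K$ for $w_{x_K}$. Vector fields are reconstructed componentwise. The operator $\Rm$ reproduces $\PP_m$, and $w_x$ is characterized by $w_x(x)=v(x)$ and
\begin{equation}\label{eq_normal}
 \sum_{y\in I(x)}q(y)\big(v(y)-w_x(y)\big)=0,\qquad\forall q\in\PP_m\text{ with }q(x)=0 .
\end{equation}
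From \cite[Lemmas 3, 4 and 7]{LLY} we take the estimates
\begin{gather}
 \|w_K\|_{L^\infty(S(K))}\le C\max_{I(K)}|v|,\label{eq_stab}\\
 \|\nabla_h^i(u-\Rm u)\|_{L^2(\Omega)}\le Ch^{m+1-i}\|u\|_{H^{m+1}(\Omega)},\qquad0\le i\le m,\label{eq_app}\\
 c\DG{v}\le\DG{\Rm v}\le C\DG{v},\qquad v\in U_h^0,\label{eq_equiv}
\end{gather}
where $\Rm u$ is reconstructed from the values of $u$ at the barycenters. Their proofs apply under Assumption \ref{as_1}: one uses polynomial approximation on the convex set $\Omega\cap B(x_K,(L+1)h)$, and the chains of (G3).

We consider two classes of patches. They are \emph{mutual} if
\[
 K'\in S(K)\iff K\in S(K'),
\]
and they are \emph{$\tau$-round}, for some $\tau\ge1$, if every $I(K)$ contains all barycenters in $B(x_K,Lh/\tau)$.

\begin{remark}\label{re_patch}
Let $S_t(K)$ consist of $K$ and $t$ layers of touching elements. For fixed $t$ these patches are mutual. Any family becomes mutual if $S(K)$ is replaced by $S(K)\cup\{K':K\in S(K')\}$. This preserves Assumption \ref{as_1}, with a new $\Lambda$, and at most doubles $\sum_K\#S(K)$.

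In \cite{LLY}, $S(K)=S_{t(K)}(K)$, where $t(K)$ is the least $t$ for which $\#S_t(K)$ reaches a threshold $\#S$, with $2\le\#S\le\#\Th$. When $h=1$, the barycenters of $S_t(K_x)$ lie in $B(x,2t)$ and, by (G3), include $X(x,ct)$. By (G1) and (G2), $t(K)$ is therefore comparable to $(\#S)^{1/d}$. So these patches are $\tau$-round for a suitable $L$, with $\tau$ depending only on $C_\sigma$ and $\Omega$.
\end{remark}

The first lemma needs neither property. It shows the role of the constraint in \eqref{eq_ls}.

\begin{lemma}\label{le_kernel}
Let $m\ge2$. If $w\in U_h^m$ and $\nabla_hw=0$, then $w$ is constant on $\Omega$.
\end{lemma}
\begin{proof}
Here $w_x\equiv v(x)$. Taking $q(y)=|y-x|^2$ in \eqref{eq_normal} gives $\sum_{y\in I(x)}|y-x|^2(v(y)-v(x))=0$. If $v$ attains its maximum at $x$, it therefore attains it at all face neighbors of $x$. Since the mesh is connected, $v$ is constant.
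\end{proof}

We now look for a version that is uniform in $h$. For a differential operator $\D$ of order $k$, the estimate we seek is
\begin{equation}\label{eq_point}
 \|w_K-w_{K'}\|_{L^\infty(K\cup K')}\le Ch^k\max_{T\in\Th}\mathrm e^{-\gamma|x_K-x_T|/h}\|\D w\|_{L^\infty(T)}
\end{equation}
for all elements $K,K'$ that share a face.

\subsection{Mutual patches}
We treat two cases together. In case (a), $v$ is scalar, $\D=\nabla$, and $z\circ\alpha:=\alpha z$ for $z\in\mathbb R^d$, $\alpha\in\mathbb R$. In case (b), $v$ takes values in $\mathbb R^d$, $\D=\varepsilon$, and $z\circ\alpha:=z\cdot\alpha$ for $z,\alpha\in\mathbb R^d$. In case (b) we also assume that
\begin{equation}\label{eq_wide}
 h\le h_0,\quad\text{and every $I(K)$ contains all barycenters in }B(x_K,L_0h).
\end{equation}
The constants $h_0$ and $L_0$ depend only on $\Omega$ and are fixed in the next proof. With $h=1$, define
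\[
 \delta_{xy}v:=(y-x)\circ(v(y)-v(x)),\qquad
 E_x^2:=\sum_{y\in I(x)}|\delta_{xy}v|^2,\qquad
 E(x,\rho)^2:=\sum_{y\in X(x,\rho)}E_y^2 .
\]
Note that $\delta_{xy}v=\delta_{yx}v$, and that $\delta_{xy}r=0$ for $r\in\ker\D$. We need a discrete form of \eqref{eq_korn}.

\begin{lemma}\label{le_poin}
Let $h=1$. There are constants $R_0$ and $C$ such that for every $x_0\in X$ and $R\ge R_0$, some $r\in\ker\D$ satisfies
\[
 \sum_{x\in X(x_0,3R)}|v(x)-r(x)|^2\le CR^2E(x_0,4R)^2 .
\]
\end{lemma}
\begin{proof}
We first find a constant $\ell$ and functions $r_x\in\ker\D$ such that
\begin{equation}\label{eq_rx}
 r_x(x)=v(x),\qquad\|r_x-r_{x'}\|_{W^{1,\infty}(B(x,1))}\le CE(x,\ell)\quad\text{for }x'\in X(x,3).
\end{equation}
In case (a) take $r_x\equiv v(x)$. For face neighbors $y,y'$ we have $|v(y)-v(y')|\le CE_y$ by (G1). So (G3) gives \eqref{eq_rx} with $\ell=5$.

In case (b), (G1) and (G2) give a constant $\ell_0$, depending only on the shape of $\Omega$, with the following property. If $\diam\Omega\ge\ell_0$, then each $X(x,\ell_0)$ contains the vertices of a simplex of volume at least one. The condition on the diameter defines $h_0$, and we set $L_0=2\ell_0+6$. Replacing a suitable vertex by $x$ leaves a volume of at least $1/(d+1)$. So there are $y_1,\dots,y_d\in X(x,\ell_0)$ such that the matrix with columns $y_i-x$ has a uniformly bounded inverse.

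Let $Y=X(x,\ell_0+3)$, $E=E(x,\ell_0+3)$ and $u=v-v(x)$. By \eqref{eq_wide}, any two points $y,y'\in Y$ lie in each other's patches. Hence
\begin{equation}\label{eq_polar}
 |u(y)\cdot(y'-x)+u(y')\cdot(y-x)|=|\delta_{xy}v+\delta_{xy'}v-\delta_{yy'}v|\le3E .
\end{equation}
Define the matrix $M$ by $M(y_i-x)=u(y_i)$. Taking $y=y_i$ and $y'=y_j$ in \eqref{eq_polar} gives $|M+M^T|\le CE$. Taking $y'=y_j$ and any $y\in Y$ gives $|u(y)+M^T(y-x)|\le CE$. The rigid motion
\[
 r_x(y):=v(x)+\tfrac12(M-M^T)(y-x)
\]
therefore satisfies $|v-r_x|\le CE$ on $Y$. If $|x'-x|\le3$, the vertices of the simplex chosen for $x'$ belong to $Y$. At these vertices the affine function $r_x-r_{x'}$ is bounded by $CE(x,\ell_0+6)$. This proves \eqref{eq_rx} with $\ell=\ell_0+6$.

In both cases let $\tilde v=\sum_x\psi_xr_x$. On $K_x$ we have $\tilde v-r_x=\sum_{x'\in X(x,3)}\psi_{x'}(r_{x'}-r_x)$, so
\[
 |\tilde v-r_x|+|\D\tilde v|\le CE(x,\ell)\quad\text{on }K_x .
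\]
Apply \eqref{eq_korn} on $\Omega'=\Omega\cap B(x_0,3R+1)$, where the constant is uniform by (G2). For $R\ge R_0:=\ell+2$ we obtain $r\in\ker\D$ with $\|\tilde v-r\|_{L^2(\Omega')}\le CRE(x_0,4R)$. Since $r_x-r$ is affine,
\[
 |v(x)-r(x)|\le C\|r_x-r\|_{L^2(K_x)}\le CE(x,\ell)+C\|\tilde v-r\|_{L^2(K_x)} .
\]
Squaring and summing over $X(x_0,3R)$ completes the proof.
\end{proof}

\begin{theorem}\label{th_mutual}
Let Assumption \ref{as_1} hold, let the patches be mutual, and let $m\ge3$.
\begin{itemize}
\item[(a)] The estimate \eqref{eq_point} holds with $\D=\nabla$ and $k=1$ for all $w\in U_h^m$.
\item[(b)] Under the further condition \eqref{eq_wide}, it holds with $\D=\varepsilon$ and $k=1$ for all $w\in(U_h^m)^d$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $w=\Rm v$ and $G_x:=\|\D w\|_{L^\infty(K_x)}$.

\emph{Step 1: moments.} We claim that for every affine function $\lambda$ and every value $\alpha$,
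\begin{equation}\label{eq_moment}
 \Big|\sum_{y\in I(x)}\lambda(y)\,\delta_{xy}v\cdot\big((y-x)\circ\alpha\big)\Big|\le CG_x|\alpha|\max_{I(x)}|\lambda| .
\end{equation}
The sum equals $\sum_yq(y)\cdot(v(y)-v(x))$, where
\[
 q(y)=\lambda(y)|y-x|^2\alpha\ \text{ in case (a)},\qquad
 q(y)=\lambda(y)\big((y-x)\cdot\alpha\big)(y-x)\ \text{ in case (b)} .
\]
This polynomial has degree at most three and vanishes at $x$. By \eqref{eq_normal} and $w_x(x)=v(x)$, we may replace $\delta_{xy}v$ by $\delta_{xy}w_x$ in the sum. Integration along $[x,y]$ and equivalence of norms on polynomials give
\[
 |\delta_{xy}w_x|\le L^2\|\D w_x\|_{L^\infty(B(x,L))}\le CG_x ,
\]
which proves \eqref{eq_moment}.

\emph{Step 2: a cutoff identity.} Fix $x_0\in X$ and $R\ge\max(R_0,L)$. Until $R$ is chosen, the constants do not depend on it. Let $0\le\eta\le1$ be smooth, equal to one on $B(x_0,R)$ and supported in $B(x_0,2R)$, with $|\nabla^i\eta|\le CR^{-i}$ for $i=1,2$. Let $u=v-r$, with $r$ from Lemma \ref{le_poin}, and consider
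\[
 \Sigma:=\sum_{x\in X}\sum_{y\in I(x)}\big(\eta(x)+\eta(y)\big)\,\delta_{xy}v\cdot\big((y-x)\circ u(x)\big).
\]
The patches are mutual, so we may exchange $x$ and $y$ and average the two expressions. Since $\delta_{xy}u=\delta_{xy}v$, this gives
\[
 \Sigma=-\frac12\sum_{x\in X}\sum_{y\in I(x)}\big(\eta(x)+\eta(y)\big)|\delta_{xy}v|^2=-\sum_{x\in X}\eta(x)E_x^2 .
\]
Only points $x\in X(x_0,3R)$ contribute to the definition of $\Sigma$. For $y\in I(x)$, Taylor's formula gives
\[
 \eta(x)+\eta(y)=\lambda_x(y)+O(R^{-2}),\qquad\lambda_x(y):=2\eta(x)+\nabla\eta(x)\cdot(y-x),
\]
and $|\lambda_x(y)|\le C$. We apply \eqref{eq_moment} with $\lambda=\lambda_x$ and $\alpha=u(x)$, and bound the remainder directly. The result is
\[
 E(x_0,R)^2\le|\Sigma|\le C\sum_{x\in X(x_0,3R)}\big(G_x+R^{-2}E_x\big)|u(x)| .
\]

\emph{Step 3: absorption.} Put $\overline G=\max_{X(x_0,3R)}G$. By the Cauchy--Schwarz inequality, Lemma \ref{le_poin} and Young's inequality,
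\[
 E(x_0,R)^2\le C\big(R^{d/2}\overline G+R^{-2}E(x_0,4R)\big)RE(x_0,4R)\le CR^{-1}E(x_0,4R)^2+CR^{d+3}\overline G^2 .
\]
Let $F(x)=E(x,R)$. The set $X(x_0,4R)$ is covered by at most $9^d$ balls of radius $R$ centered at its points. So $E(x_0,4R)\le3^d\max_{X(x_0,4R)}F$, and
\[
 F(x_0)\le CR^{-1/2}\max_{X(x_0,4R)}F+CR^{(d+3)/2}\max_{X(x_0,4R)}G .
\]
We now fix $R$, independently of $h$, so that the first factor is at most $\frac12$. Lemma \ref{le_abs} then yields
\[
 E(x,4R)\le C\max_{y\in X}\mathrm e^{-\gamma|x-y|}G_y,\qquad\forall x\in X .
\]

Finally, let $x,x'$ be face neighbors. Then $I(x)\cup I(x')\subset X(x,3R)$. Lemma \ref{le_poin} gives $r\in\ker\D$ with $|v-r|\le CE(x,4R)$ on this set. The reconstruction reproduces $r$, so by \eqref{eq_stab} both $w_x-r$ and $w_{x'}-r$ are bounded by $CE(x,4R)$ on $K_x\cup K_{x'}$. This proves \eqref{eq_point}.
\end{proof}

\begin{remark}
For $m=2$, only constant $\lambda$ is allowed in \eqref{eq_moment}. The Taylor remainder is then $O(R^{-1})$, and the small factor in Step 3 is lost. Example 2 below shows that the theorem is in fact false for $m=2$.
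\end{remark}

\subsection{Round patches}
Without mutuality the identity of Step 2 is not available. We instead compare two nearby fits directly, using a test polynomial that concentrates on the common part of their patches.

\begin{theorem}\label{th_round}
For every integer $k\ge1$ and every $\tau\ge1$ there is $m_0(k,\tau)$, depending also on $C_\sigma$ and $\Omega$ but not on $h$, $L$ or $\Lambda$, with the following property. Let Assumption \ref{as_1} hold with $\tau$-round patches. If $m\ge m_0(k,\tau)$, then \eqref{eq_point} holds with $\D=\nabla^k$ for all $w\in U_h^m$. If $m\ge m_0(2,\tau)$, it also holds with $\D=\varepsilon$, of order one, for all $w\in(U_h^m)^d$.
\end{theorem}
\begin{proof}
In this proof $C_*$ and $c_*$ depend only on $k,\tau,C_\sigma$ and the shape of $\Omega$. Decreasing $L$ if necessary, we may assume $L\le\diam\Omega$. Put $\rho=L/\tau$. Assumption \ref{as_1} implies $\dim\PP_m\le\#I(x)\le C_*\rho^d$. By taking $m_0$ large, we may thus assume that $\rho$ exceeds any given constant $C_*$, and in particular that $\rho\ge8$.

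Let $w=\Rm v$ and $G_x=\|\nabla^kw\|_{L^\infty(K_x)}$. Let $\pi_x\in\PP_{k-1}$ be the Taylor polynomial of $w_x$ at $x$. Then
\begin{equation}\label{eq_taylor}
 \pi_x(x)=v(x),\qquad\|w_x-\pi_x\|_{L^\infty(B(x,L))}\le CG_x .
\end{equation}
For $s\in\PP_{k-1}$ write $|s|_x=\|s\|_{L^\infty(B(x,\rho))}$. By scaling, $\|s\|_{L^\infty(B(x,2L))}\le C_*|s|_x$. Define
\[
 F(x):=\max_{x'\in X(x,\rho/2)}|\pi_x-\pi_{x'}|_x,\qquad\overline F(x):=\max_{X(x,2L)}F .
\]

\emph{Step 1: residuals.} Let $\xi\in X(x,\rho/2)$ and $y\in I(\xi)$. Divide $[\xi,y]$ into at most $4\tau+1$ pieces of length at most $\rho/4$, and move each division point to a nearest barycenter. This gives a chain from $\xi$ to $y$ with steps at most $\rho/2$. All its points are within distance $2L$ of both $x$ and $y$. Since $v(y)=\pi_y(y)$, summing along the chain gives
\begin{equation}\label{eq_res}
 |v(y)-\pi_\xi(y)|\le C_*\overline F(x).
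\end{equation}

\emph{Step 2: the test polynomial.} Fix $x'\in X(x,\rho/2)$ and put $s=\pi_x-\pi_{x'}$. For an integer $j\ge1$ with $k+3+2j\le m$, let
\[
 \omega(y):=\rho^{-4}|y-x|^2|y-x'|^2,\qquad q(y):=\omega(y)\Big(1-\frac{|y-x|^2}{4L^2}\Big)^js(y).
\]
Then $q\in\PP_m$ vanishes at $x$ and at $x'$. By roundness, $Y:=X(x,\rho/2)$ is contained in both $I(x)$ and $I(x')$. Both patches lie in $B(x,2L)$, and at their points outside $Y$,
\[
 |q|\le C_*\beta_1^j|s|_x,\qquad\beta_1:=1-\frac1{16\tau^2}.
\]
For $\xi\in\{x,x'\}$, the normal equation \eqref{eq_normal} reads
\[
 \sum_Yq\,(v-\pi_\xi)=\sum_{I(\xi)}q\,(w_\xi-\pi_\xi)-\sum_{I(\xi)\setminus Y}q\,(v-\pi_\xi).
\]
We subtract these two equations and use \eqref{eq_taylor} and \eqref{eq_res} to obtain
\begin{equation}\label{eq_upper}
 \sum_Yqs\le\big(C_*\beta_1^j\rho^d\,\overline F(x)+C(G_x+G_{x'})\big)|s|_x .
\end{equation}

\emph{Step 3: a lower bound.} We have $qs\ge0$ on $Y$, and
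\[
 qs\ge\beta_2^j\,\omega s^2\quad\text{on }X(x,\rho/4),\qquad\beta_2:=1-\frac1{64\tau^2}>\beta_1 .
\]
By (G2), $\Omega\cap B(x,\rho/8)$ contains a ball $B'$ of radius $c_\Omega\rho/8$. Then $\int_{B'}\omega s^2\ge c_*\rho^d|s|_x^2$. Indeed, after scaling to $x=0$, $\rho=1$ and $|s|_x=1$, the integral is a positive continuous function of $s$, $x'$ and the center of $B'$, which range over a compact set. Scaling also gives $|\nabla(\omega s^2)|\le C_*\rho^{-1}|s|_x^2$ on $B(x,\rho)$. The elements meeting $B'$ have volume at most one and barycenters in $X(x,\rho/4)$. Hence
\[
 \sum_{X(x,\rho/4)}\omega s^2\ge(c_*\rho^d-C_*\rho^{d-1})|s|_x^2\ge\tfrac12c_*\rho^d|s|_x^2 ,
\]
because $\rho$ is large. Combining this with \eqref{eq_upper} and maximizing over $x'$, we find
\[
 F(x)\le C_*(\beta_1/\beta_2)^j\,\overline F(x)+C\max_{X(x,2L)}G .
\]
Fix $j$ so that $C_*(\beta_1/\beta_2)^j\le\frac12$, and require $m_0\ge k+3+2j$. Lemma \ref{le_abs} gives $F(x)\le C\max_y\mathrm e^{-\gamma|x-y|}G_y$. Face neighbors satisfy $|x-x'|\le2\le\rho/2$, so \eqref{eq_taylor} now yields \eqref{eq_point} for $\D=\nabla^k$.

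For the strain, apply the case $k=2$ to each component of $w$. The identity
\[
 \partial_i\partial_jw^l=\partial_i\varepsilon_{jl}(w)+\partial_j\varepsilon_{il}(w)-\partial_l\varepsilon_{ij}(w)
\]
and the inverse estimate give $\|\nabla^2w\|_{L^\infty(T)}\le C\|\varepsilon(w)\|_{L^\infty(T)}$ on each element $T$. This completes the proof.
\end{proof}

\subsection{Inequalities without jump terms}
We write $\D_h$ for $\D$ applied elementwise.

\begin{corollary}\label{co_main}
In each case of Theorems \ref{th_mutual} and \ref{th_round}, let $k$ be the order of $\D$. Then, for $1\le p<\infty$,
\begin{equation}\label{eq_Lp}
 \sum_{i=0}^{k-1}\Big(\sum_{e\in\Eh^I}h^{1-(k-i)p}\|\jump{\nabla_h^iw}\|_{L^p(e)}^p\Big)^{1/p}\le C\|\D_hw\|_{L^p(\Omega)},
\end{equation}
with the usual modification for $p=\infty$. Moreover,
\begin{equation}\label{eq_PK}
 \min_{r\in\ker\D}\sum_{i=0}^k\|\nabla_h^i(w-r)\|_{L^2(\Omega)}\le C\|\D_hw\|_{L^2(\Omega)} .
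\end{equation}
In particular, \eqref{eq_main} holds in the cases with $\D=\nabla$.
\end{corollary}
\begin{proof}
Let $h=1$ and $H_x=\max_y\mathrm e^{-\gamma|x-y|}\|\D w\|_{L^\infty(K_y)}$. By (G1), $\sum_x\mathrm e^{-\gamma|x-y|}\le C$. With the inverse estimate this gives $\|H\|_{\ell^p}\le C\|\D_hw\|_{L^p(\Omega)}$. By \eqref{eq_point}, (G3) and equivalence of norms on $\PP_m$,
\[
 \|w_x-w_{x'}\|_{W^{k,\infty}(B(x,1))}\le CH_x,\qquad x'\in X(x,3).
\]
This proves \eqref{eq_Lp}. It also shows that the smooth function $\tilde w=\sum_x\psi_xw_x$ satisfies $\|\tilde w-w\|_{W^{k,\infty}(K_x)}\le CH_x$. On the original domain this means
\[
 \sum_{i=0}^kh^{i-k}\|\nabla_h^i(\tilde w-w)\|_{L^2(\Omega)}\le C\|\D_hw\|_{L^2(\Omega)} .
\]
Applying the classical inequality $\min_{r\in\ker\D}\|\tilde w-r\|_{H^k(\Omega)}\le C\|\D\tilde w\|_{L^2(\Omega)}$ gives \eqref{eq_PK}.
\end{proof}

\section{Penalty-Free Approximation to the Elliptic Problem}\label{sec_ell}

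Consider $-\nabla\cdot(A\nabla u)=f$ in $\Omega$ with $u=g$ on $\partial\Omega$, where $A$ is a constant symmetric positive definite matrix. We allow an arbitrary penalty $\mu_e\in[0,1]$ on each face. The nonsymmetric scheme seeks $u_h\in U_h^m$ such that
\begin{equation}\label{eq_scheme}
 a_h(u_h,\varphi)=\int_\Omega f\varphi+\sum_{e\in\Eh^B}\int_eg\,(A\nabla\varphi\cdot n+\mu_eh_e^{-1}\varphi),\qquad\forall\varphi\in U_h^m,
\end{equation}
where
\[
 a_h(w,\varphi):=\int_\Omega A\nabla_hw\cdot\nabla_h\varphi+\sum_{e\in\Eh}\int_e\Big(\{A\nabla_h\varphi\}\cdot\jump{w}-\{A\nabla_hw\}\cdot\jump{\varphi}+\mu_eh_e^{-1}\jump{w}\cdot\jump{\varphi}\Big).
\]
A constant positive $\mu_e$ gives the nonsymmetric scheme of \cite{LLY}. The choice $\mu_e\equiv0$ gives the form of \cite{OBB} on $U_h^m$. In all cases,
\begin{equation}\label{eq_diag}
 a_h(w,w)=\int_\Omega A\nabla_hw\cdot\nabla_hw+\sum_{e\in\Eh}\mu_eh_e^{-1}\|\jump{w}\|_{L^2(e)}^2 .
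\end{equation}

\begin{lemma}\label{le_solv}
For $m\ge2$, the problem \eqref{eq_scheme} has a unique solution.
\end{lemma}
\begin{proof}
Suppose that $a_h(w,\cdot)=0$ on $U_h^m$. By \eqref{eq_diag} and Lemma \ref{le_kernel}, $w$ is a constant and $\mu_e\jump{w}=0$ on every face. Testing with $\varphi(y)=|y|^2$ gives $0=w\int_{\partial\Omega}A\nabla\varphi\cdot n=2w|\Omega|\tr A$. So $w=0$.
\end{proof}

The estimate \eqref{eq_main} says nothing about boundary values. As in \cite{Burman}, we recover them by testing with functions of prescribed flux. These functions must now be found inside $U_h^m$. For $e\in\Eh^B$, let $x_e$ be the barycenter of the element that owns $e$.

\begin{lemma}\label{le_flux}
Let $h=1$ and $m\ge2$. For every $e\in\Eh^B$ there is $\zeta_e\in U_h^m$, supported in $B(x_e,C)$, such that $\DG{\zeta_e}\le C$ and $\int_{\partial\Omega}A\nabla_h\zeta_e\cdot n=1$.
\end{lemma}
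\begin{proof}
Let $R\ge L+2$. Suppose that $x_0\in\partial\Omega$ and that $\Omega\cap B(x_0,3R)$ is a half-ball, with outer normal $n_0$ on its flat side. Let $\zeta$ be reconstructed from the data $n_0\cdot(y-x_0)$ for $y\in X(x_0,R)$, and zero at the other barycenters.

On $K_x$ we have $\nabla\zeta=n_0$ if $|x-x_0|\le R-L$, and $\zeta=0$ if $|x-x_0|>R+L$. If one of the remaining elements has a boundary face, that face lies in the flat side, so the data on its patch are bounded by $L+1$. By \eqref{eq_stab}, $|\nabla\zeta|\le C$ on such an element, with $C$ independent of $R$. These faces lie in an annulus of width $2L+2$. Therefore
\[
 \int_{\partial\Omega}A\nabla_h\zeta\cdot n\ge c(R-L-1)^{d-1}-CR^{d-2}.
\]
We fix $R$ so that the right-hand side is at least one, and divide $\zeta$ by its flux.

It remains to find $x_0$ near $e$. The facet of $\Omega$ containing $e$ carries the flat side of a half-ball in $\Omega$ of radius $c\diam\Omega$. If $c\diam\Omega\ge3R$, shrink this half-ball towards a point of $e$ until its radius is $3R$. By convexity it stays in $\Omega$, and its center is within distance $3R/c$ of $e$. If $c\diam\Omega<3R$, the dilated domain has bounded size, and we take $\zeta_e(y)=|y-x_e|^2/(2|\Omega|\tr A)$.
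\end{proof}

\begin{theorem}\label{th_infsup}
Let Assumption \ref{as_1} hold. Suppose that the patches are mutual and $m\ge3$, or that they are $\tau$-round and $m\ge m_0(1,\tau)$. Then, uniformly in $h$ and in the penalties $\mu_e\in[0,1]$,
\begin{equation}\label{eq_infsup}
 \sup_{0\ne\varphi\in U_h^m}\frac{a_h(w,\varphi)}{\DG{\varphi}}\ge c\DG{w},\qquad\forall w\in U_h^m .
\end{equation}
If the exact solution $u$ belongs to $H^{m+1}(\Omega)$, then
\begin{equation}\label{eq_err}
 \DG{u-u_h}\le Ch^m\|u\|_{H^{m+1}(\Omega)} .
\end{equation}
If $\mu_e\ge\mu_0>0$ on the boundary faces, then $a_h(w,w)\ge c\mu_0\DG{w}^2$ on $U_h^m$, even when all interior penalties vanish.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq_diag} and \eqref{eq_main}. To prove \eqref{eq_infsup}, let $h=1$ and put
\[
 N^2:=a_h(w,w),\qquad b^2:=\sum_{e\in\Eh^B}w(x_e)^2,\qquad\zeta:=\sum_{e\in\Eh^B}w(x_e)\zeta_e .
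\]
By \eqref{eq_diag} and \eqref{eq_main}, $\|\nabla_hw\|_{L^2(\Omega)}+J(w)\le CN$. Since $|w-w(x_e)|\le C\|\nabla w\|_{L^2(K_{x_e})}$ on $e$, it follows that $\DG{w}\le C(N+b)$. The supports of the $\zeta_e$ have bounded overlap, so $\DG{\zeta}\le Cb$.

By the trace and inverse estimates, every term of $a_h(w,\zeta)$ is bounded by $CNb$, except
\[
 \int_{\partial\Omega}(A\nabla_h\zeta\cdot n)\,w=b^2+\sum_{e\in\Eh^B}w(x_e)\int_{\partial\Omega}(A\nabla_h\zeta_e\cdot n)\big(w-w(x_e)\big).
\]
Let $o_e$ be the supremum of $|w-w(x_e)|$ over the elements on which $\zeta_e\ne0$. By (G3), $o_e$ is bounded by a constant times the sum of the norms of $\nabla_hw$ and of the interior jumps of $w$ within a fixed distance of $x_e$. Hence $\sum_eo_e^2\le CN^2$, and the last sum is also bounded by $CNb$. We conclude that
\[
 a_h(w,\zeta)\ge b^2-CNb\ge\tfrac12b^2-C_1N^2 .
\]
The function $\varphi=\zeta+(C_1+1)w$ thus satisfies $a_h(w,\varphi)\ge\frac12b^2+N^2$ and $\DG{\varphi}\le C(N+b)$. This proves \eqref{eq_infsup}.

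The scheme is consistent, so $a_h(u_h-\Rm u,\varphi)=a_h(u-\Rm u,\varphi)$ for $\varphi\in U_h^m$. By the trace estimate and \eqref{eq_app} with $i\le2$, the right-hand side is at most $Ch^m\|u\|_{H^{m+1}(\Omega)}\DG{\varphi}$. In the same way $\DG{u-\Rm u}\le Ch^m\|u\|_{H^{m+1}(\Omega)}$. Now \eqref{eq_err} follows from \eqref{eq_infsup} and the triangle inequality.
\end{proof}

We turn to the linear system. Identify $v\in U_h^0$ with its vector of values $\mathbf v$. Define the stiffness matrix $A_m$ and the symmetric matrix $A_0$ by
\[
 \mathbf z^TA_m\mathbf v=a_h(\Rm v,\Rm z),\qquad\mathbf v^TA_0\mathbf v=\DG{v}^2 .
\]
The matrix $A_0$ is the piecewise constant preconditioner of \cite{LLY}.

\begin{theorem}\label{th_prec}
Under the hypotheses of Theorem \ref{th_infsup}, the singular values of $A_0^{-1/2}A_mA_0^{-1/2}$ lie in an interval $[c,C]$ independent of $h$ and of the penalties $\mu_e\in[0,1]$. If $\mu_e\ge\mu_0>0$ on the boundary faces, then also $\mathbf v^TA_m\mathbf v\ge c\mu_0\mathbf v^TA_0\mathbf v$.
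\end{theorem}
\begin{proof}
The extreme singular values are the maximum and the minimum over $v\ne0$ of
\[
 \sup_{z\ne0}\frac{a_h(\Rm v,\Rm z)}{\DG{v}\DG{z}} .
\]
By \eqref{eq_equiv}, the denominator is comparable to $\DG{\Rm v}\DG{\Rm z}$. The upper bound is then the continuity of $a_h$ on $U_h^m$, and the lower bound is \eqref{eq_infsup}. The last claim follows in the same way from the coercivity in Theorem \ref{th_infsup}.
\end{proof}

\begin{remark}
With no penalty at all, the conjugate gradient method for the normal equations of $A_0^{-1/2}A_mA_0^{-1/2}$ therefore converges at a rate independent of $h$. With a fixed penalty on the boundary only, Theorem \ref{th_prec} supplies the two bounds on which the GMRES estimate of \cite[Section 4]{LLY} rests. The symmetric form with no penalty is always indefinite for $m\ge2$, since it vanishes on the pair $(1,1)$ but not on $(1,|y|^2)$.
\end{remark}

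\section{Examples on Sharpness}\label{sec_ex}

In this section $\Omega$ is a square divided into $n\times n$ equal squares. In two dimensions $J(w)$ and $\|\nabla_hw\|_{L^2(\Omega)}$ are invariant under dilation, so we place the barycenters at $\{1,\dots,n\}^2$. In all three examples the patches are mutual and satisfy Assumption \ref{as_1} uniformly in $n$.

\medskip\noindent\textbf{Example 1} ($m=1$). Take $S(K)=S_t(K)$ with any fixed $t\ge1$, and $v(x)=(-1)^{x_1+x_2}$. Away from the boundary, the patch and the data are symmetric about $x$, so $w_x\equiv v(x)$ by \eqref{eq_normal}. On the other $O(n)$ elements the gradient is bounded. Hence, for large $n$,
\begin{equation}\label{eq_fail}
 J(w)^2\ge cn^2,\qquad\|\nabla_hw\|_{L^2(\Omega)}^2\le Cn,
\end{equation}
and \eqref{eq_main} fails.

\medskip\noindent\textbf{Example 2} ($m=2$). Lemma \ref{le_kernel} excludes nonconstant functions with zero broken gradient, but the uniform estimate can still fail. Let $Z\subset\mathbb Z^2$ consist of the points $(z_1,z_2)$ listed in the first two columns of the following table.
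\[
\begin{array}{c|l|c|c|c}
 z_1&\text{values of }z_2&\text{number}&\sum z_2^2&\Delta(z)\\\hline
 -1&0,\pm1&3&2&-10\\
 0&0,\pm1&3&2&0\\
 1&0,\pm1,\dots,\pm6,\pm9&15&344&-4\\
 3&0,\pm5,\pm18&5&698&2
\end{array}
\]
Let $I(x)$ be the set of barycenters in $x+Z$ if $x_1$ is even, and in $x-Z$ if $x_1$ is odd. These patches are mutual, because an odd $z_1$ changes the parity and the points with $z_1=0$ form a symmetric set. If $K_x$ touches the boundary and $|x-y|_\infty\le2$, we also put $x$ and $y$ in each other's patches. Every patch now contains a $3\times3$ block of points, so Assumption \ref{as_1} holds.

Let $v(x)=3x_1$ for even $x_1$ and $v(x)=3x_1-7$ for odd $x_1$. Then $v(x+z)-v(x)=\Delta(z)$ in the even case, and $v(x-z)-v(x)=-\Delta(z)$ in the odd case. The sum $\sum_{z\in Z}\Delta(z)q(z)$ vanishes for $q=z_2$ and $q=z_1z_2$ by symmetry. For $q=z_1$, $z_1^2$ and $z_2^2$ it equals, respectively,
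\[
 30-60+30=0,\qquad-30-60+90=0,\qquad-20-1376+1396=0 .
\]
By \eqref{eq_normal}, $w_x\equiv v(x)$ outside a boundary strip of fixed width. There $w$ is a staircase, with jumps of size $4$ and $10$. In the strip the data differences on each patch are bounded, and so is the gradient. Thus \eqref{eq_fail} holds again, and the degree three in Theorem \ref{th_mutual}(a) cannot be lowered.

\medskip\noindent\textbf{Example 3} (no constraint). Fix any $m\ge1$ and drop the condition $q(x)=v(x)$ from \eqref{eq_ls}. Let $n=(m+1)N$ with $N$ divisible by $3$, and group the elements into $N^2$ blocks of size $(m+1)\times(m+1)$. Let $S(K)$ consist of the block of $K$ and all blocks that touch it. These patches are both mutual and $3$-round.

Each block $Q$ defines a functional $\nu_Q(q)=\sum_{y\in X\cap Q}v(y)q(y)$ on $\PP_m$. A polynomial in $\PP_m$ is determined by its values on one block, so the functionals $\nu_Q$ can be prescribed arbitrarily. By the normal equations, the fit is the same on all elements of $Q$, and it corresponds bijectively to the sum of $\nu_{Q'}$ over the blocks $Q'$ of the patch.

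The map from the functionals to these sums has the matrix $T\otimes T$, where $T$ is the $N\times N$ tridiagonal matrix with entries $1,1,1$. The eigenvalues of $T$ are $1+2\cos(i\pi/(N+1))$, $1\le i\le N$. They are nonzero because $3$ does not divide $N+1$. So the reconstructed space is the full DG space on the mesh of blocks. It contains nonconstant piecewise constants, and Lemma \ref{le_kernel} and Theorems \ref{th_mutual} and \ref{th_round} all fail for it.

\section{Conclusions}\label{sec_con}

On quasi-uniform meshes with stable patches of bounded size, the constraint at the barycenter makes the broken gradient control the interior jumps of the reconstructed space. This holds on mutual patches from the sharp degree three, and on the patches of \cite{LLY} for sufficiently large degree. In these cases the nonsymmetric scheme needs no penalty for stability, for optimal convergence in the energy norm, or for uniform preconditioning.

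The counterexample for $m=2$ uses specially chosen patches, and we do not know whether \eqref{eq_main} holds for $m=2$ on all fixed-depth layer patches. We have not estimated $m_0$ or the dependence of the constants on the degree and the patch size. We report no computations, so whether removing the penalty also saves work remains to be tested.

\end{document}
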